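\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\ds}{d_{\mathrm{safe}}}

\begin{document}
\allowdisplaybreaks

\title{Safe Range-Only Circumnavigation on Heterogeneous Orbits: A Proof by Scalar Differential Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singh et al.\ recently gave a controller that steers a ring of
unicycles onto orbits of different radii about a target sensed only by
range, without collisions and within a prescribed annulus. This paper
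gives a more elementary proof of their main theorem, for the same
controller and with the same constants. The hypotheses are also theirs:
at least three robots, a safe start, suitable gains, bounded radial
acceleration, a correct sign in the state reconstruction, and a
feasible safety filter. Convergence further requires the filter to be
eventually inactive. Safety and both decay estimates are obtained from
one integrating-factor lemma, in place of barrier invariance theorems,
a non-singularity check, a Hessian and a linearization theorem. The
formation is handled by writing the turn-rate coupling as a difference
of two edge terms, which telescopes around the ring. Under the same
hypotheses, this also shows that all robots end up circling
counterclockwise and that their bearings approach the critical set of
the formation potential along the actual trajectory. The latter had
been proved only locally, on a limit manifold.
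\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

\IEEEPARstart{A}{team} of robots circling a target has to settle on its
orbits, spread out in phase, and stay safe while it does so. Singh,
Singh, Tiwari, Bri\~n\'on-Arranz and Fujisawa~\cite{singh} treat this
task for unicycles that have different assigned radii and measure only
their distance to the target. Their controller combines a
super-twisting differentiator, a backstepping acceleration law, a
gradient-type turn-rate law, and a quadratic program (QP) with
higher-order control barrier function (HOCBF) constraints. Their main
result, \cite[Thm.~4]{singh}, gives safety at all times if the QP is
feasible. It gives convergence of the radii, with local convergence of
the formation on the limit manifold, if the QP is eventually inactive.

The proof in~\cite{singh} draws on a separate theory for each layer of
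the controller. Safety rests on two forward-invariance theorems, whose
relative-degree and non-singularity conditions are checked barrier by
barrier. The radii are analysed through three backstepping stages, and
the formation through the Hessian of its potential and linearization at
a circle of equilibria. The purpose of this paper is to show that, once
the differentiator has been accounted for, one-variable calculus is
enough.

\subsection{Related Work}

Circumnavigation by ring-coupled unicycles on different orbits was
studied, without safety constraints, in~\cite{zheng}. To our knowledge,
\cite{singh} contains the only previous proof of the theorem considered
here. We keep three of its ingredients, because their constants appear
in the controller or in the statement: the differentiator theorem
of~\cite{levant,moreno}, the estimate of the reconstruction error, and
the quadratic estimate of the radial errors. The first is quoted, as it
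is in~\cite{singh}, and the other two are proved again.

The invariance theorems used in~\cite{singh} come
from~\cite{ames,xiao}. With linear gains, a barrier condition is a
linear differential inequality that can be integrated directly. This
idea belongs to the exponential barriers of Nguyen and
Sreenath~\cite{nguyen}; see also Xu and Alrifaee~\cite{xu}. Tightening a
barrier constraint by an estimation-error bound is the principle of
measurement-robust barriers~\cite{dean}.

For the formation we borrow the quadratic disagreement function of
consensus theory~\cite{olfati}. The phase dynamics turn out to be a ring
of oscillators with unequal time constants, similar to the non-uniform
Kuramoto model of D\"orfler and Bullo~\cite{dorfler}. Convergence of
such gradient systems to critical points is
classical~\cite{sarlette}. What has to be supplied here is the passage
from the unicycles to the oscillators.

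\subsection{Main Contributions}

All results assume the hypotheses of~\cite{singh}, collected in
Assumptions~\ref{as:est}--\ref{as:feas}. Statements about limits also
assume that the filter is eventually inactive.

\begin{itemize}
\item Safety is proved along the given trajectory by a first-contact
argument, with no barrier theory. This also removes a circularity
in~\cite{singh}, where the tightening margin is justified using the
annulus bound that it serves to prove.

\item Local exponential convergence of the formation is proved by one
summation by parts. This replaces the Hessian, the spanning condition
that~\cite{singh} needs for it but does not check, and the linearization
theorem. A telescoping sum then excludes clockwise motion, a step that
the theorem needs and~\cite{singh} omits.

\item The same identity gives convergence of the bearings to the
critical set along the actual trajectory, which is left open
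in~\cite[Thm.~3]{singh}. This is not needed for the main theorem and is
deferred to Section~\ref{sec:full}.
\end{itemize}

\section{Preliminaries}

\subsection{Notation}

We write $D=d/dt$, $J$ for the counterclockwise rotation of the plane by
$\pi/2$, and $\mathbf 1$ for the vector of ones. Trajectories are
locally absolutely continuous, and relations between derivatives hold
almost everywhere. Angles are lifted continuously to $\mathbb R$. Robot
indices are read modulo $N$, and are dropped when only one robot is
involved.

\subsection{The Integrating Factor}

\begin{lemma}\label{lem:if}
Let $\gamma,\gamma'\in\mathbb R$, and let $f,b,\dot b$ be absolutely
continuous on $[t_0,t_1]$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $(D+\gamma)f\ge0$, then
$f(t)\ge \mathrm e^{-\gamma(t-t_0)}f(t_0)$. The same holds with both
inequalities reversed.
\item If $(D+\gamma')(D+\gamma)b\ge0$ and
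$\gamma b(t_0)\ge|\dot b(t_0)|$ with $b(t_0)>0$, then $b>0$ on
$[t_0,t_1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $\mathrm e^{\gamma t}f$ is monotone. For (b), apply (a) first to
$(D+\gamma)b$, which is therefore nonnegative, and then to $b$.
\end{proof}

\section{System Model and Problem Formulation}

This section and the next restate the setting of~\cite{singh} in the
notation used by our proof.

\subsection{Unicycle Kinematics}

The target is at the origin. Robot $i$ has position $p_i$, speed $u_i$
and heading $h_i=[\cos\varphi_i,\sin\varphi_i]^\top$, with
\begin{equation}
\dot p_i=u_ih_i,\qquad \dot\varphi_i=\omega_i,\qquad \dot u_i=a_i .
\label{eq:uni}
\end{equation}
The inputs obey $a_{\min}\le a_i\le a_{\max}$ and
$|\omega_i|\le\omega_{\max}$, where $a_{\min}<0<a_{\max}$. Put
$\bar a=\max(|a_{\min}|,a_{\max})$. Let $(r_i,\theta_i)$ be the polar
coordinates of $p_i$, and let $\alpha_i=\varphi_i-\theta_i$. The
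body-frame coordinates
\[
X_i=p_i^\top h_i=r_i\cos\alpha_i,\qquad
Y_i=p_i^\top Jh_i=-r_i\sin\alpha_i
\]
satisfy
\begin{equation}
\dot r=\frac{uX}{r},\quad \dot\theta=\frac{u\sin\alpha}{r},\quad
\dot X=u+Y\omega,\quad \dot Y=-X\omega .
\label{eq:body}
\end{equation}

\subsection{Ring Topology and Formation Geometry}

There are $N\ge3$ robots on a ring, so that robot $i$ has two neighbours
$i\pm1$. The assigned radii satisfy
$0<r_{\min}<d_1<\dots<d_N<r_{\max}$. Put $z_{ij}=p_i-p_j$ and, for ring
neighbours,
\[
\ell_{ij}^2=d_i^2+d_j^2-2d_id_j\cos\tfrac{2\pi}N,\qquad
e_{ij}=\norm{z_{ij}}^2-\ell_{ij}^2 .
\]
The formation potential $\Phi(\theta)$ is
$\frac12\sum_ie_{i,i+1}^2$ evaluated with every $r_i=d_i$. Its critical
set is $\mathcal E_\Phi$. A configuration $\theta^\star$ is
\emph{balanced} if $\Phi(\theta^\star)=0$. All rotations
$\theta^\star+c\mathbf 1$ of it then lie in $\mathcal E_\Phi$.

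\subsection{Problem Statement}

Robot $i$ measures $r_i$, $u_i$ and $\varphi_i$. It also knows $z_{ij}$
and $(u_j,\varphi_j,a_j,\omega_j)$ for $j$ in the set $\mathcal A_i(t)$,
which consists of its ring neighbours and all other robots within
distance $R_s$. Fix $0<\ds<R_s$ and $0<u_{\min}<u_{\max}$.

\begin{problem}
Show that the controller of~\cite{singh} maintains
\begin{equation}
u_{\min}\le u_i\le u_{\max},\quad r_{\min}\le r_i\le r_{\max},\quad
\norm{z_{ij}}\ge\ds
\label{eq:safe}
\end{equation}
for all $i\ne j$, and determine the limiting behaviour of the radii and
bearings once its filter is inactive.
\end{problem}

\section{Control Design}

\subsection{Range-Only Reconstruction}

Each robot runs the super-twisting differentiator
\begin{align*}
\dot\zeta_1&=\zeta_2-\lambda_1|\zeta_1-r|^{1/2}
\operatorname{sign}(\zeta_1-r),\\
\dot\zeta_2&=-\lambda_2\operatorname{sign}(\zeta_1-r),
\end{align*}
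understood in Filippov's sense, and forms the estimates
\begin{equation}
\hat X=\frac{r\zeta_2}{u},\qquad
\hat Y=s\sqrt{\max(r^2-\hat X^2,0)},\quad s=\pm1 .
\label{eq:hat}
\end{equation}

\begin{assumption}[Estimation]\label{as:est}
For every robot, $|\ddot r_i|\le L$, the gains $\lambda_1,\lambda_2$
follow the tuning rule of~\cite{moreno} for the bound $L$, and the sign
$s_i$ is correct, that is, $s_iY_i=|Y_i|$.
\end{assumption}

Correctness of the sign is taken as given in the analysis
of~\cite[Sec.~IV-C]{singh}. The rule suggested there for tracking it
online is verified neither there nor here.

\begin{theorem}[Exact Differentiation~\cite{levant,moreno}]
\label{th:sta}
If $|\ddot r_i|\le L$ and the gains are tuned as above, there are finite
$\epsilon_2$ and $T_i^*$, computable from $L$, the gains and a bound on
the initial error, such that $|\zeta_{i,2}-\dot r_i|\le\epsilon_2$ for
$t\ge0$ and $\zeta_{i,2}=\dot r_i$ for $t\ge T_i^*$.
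\end{theorem}

This is the only outside result used for the main theorem. By
\eqref{eq:body} and \eqref{eq:hat}, $(\hat X_i,\hat Y_i)=(X_i,Y_i)$ for
$t\ge T_i^*$. We put $T^*=\max_iT_i^*$.

\subsection{Nominal Turn-Rate and Acceleration}

All gains below, and $\omega_0$, are positive. The nominal turn-rate is
\begin{equation}
\omega_i^\nom=\omega_0-\kappa_wh_i^\top S_i,\qquad
S_i=\sum_{j=i\pm1}e_{ij}z_{ij}.
\label{eq:wnom}
\end{equation}
The three errors of each robot are
\begin{equation}
e=r-d,\quad \xi=\hat X+\kappa_1re,\quad
\nu=mu+\hat Y\omega^\nom+\kappa_2\xi,
\label{eq:err}
\end{equation}
where $m=1+\kappa_1(r+e)\hat X/r$. Differentiate $\nu_i$ formally, using
\eqref{eq:uni} and \eqref{eq:body} with
$(\hat X_i,\hat Y_i,\omega_i^\nom)$ in place of $(X_i,Y_i,\omega_i)$.
The result has the form $m_ia_i+G_i$, where $G_i$ involves no
acceleration. The nominal acceleration is defined by
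\begin{equation}
m_ia_i^\nom+G_i=-\kappa_3\nu_i .
\label{eq:anom}
\end{equation}
This is the law of~\cite[Sec.~IV-F]{singh}, where $e$, $\xi$, $\nu$ and
$m$ are written $e_d$, $\hat{\tilde e}_x$, $\tilde u$ and
$1-\partial\hat F/\partial u$.

\begin{assumption}[Gains]\label{as:gain}
With $\epsilon_d,\epsilon_\xi$ bounds on $|e_i|,|\xi_i|$ valid for all
time,
\[
\kappa_1(r_{\max}+\epsilon_d)
\Bigl(\kappa_1\epsilon_d+\frac{\epsilon_\xi}{r_{\min}}\Bigr)\le\frac12 .
\]
Moreover, the following rate is positive:
\[
\lambda=\min\Bigl(\frac{\kappa_1u_{\min}}2,\;
\kappa_2-\frac12-\frac{u_{\max}}{2\kappa_1r_{\min}^2},\;
\kappa_3-\frac12\Bigr).
\]
\end{assumption}

Such bounds are provided by Theorem~\ref{th:safe}, which does not use
this assumption. Since $\hat X/r=\xi/r-\kappa_1e$, the first condition
gives $m\ge\frac12$ in the annulus, so \eqref{eq:anom} determines
$a^\nom$.

\section{Safety and Stability Analysis}

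We state the filter and then treat safety, the radii and the formation
in turn. The main theorem comes last.

\subsection{The Safety Filter}

Let $P=(D+\gamma_1)(D+\gamma_0)$ and
$P_{ij}=(D+\gamma_{1,ij})(D+\gamma_{0,ij})$. From $D(r^2)=2uX$ and
\eqref{eq:body} we get $P(r^2)=B(X,Y)$, where
\[
B(X,Y)=2u^2+\gamma_0\gamma_1r^2
+2\bigl(a+(\gamma_0+\gamma_1)u\bigr)X+2u\omega Y .
\]
The filter returns the point $(a_i,\omega_i)$ of the input box nearest
to $(a_i^\nom,\omega_i^\nom)$ subject to
\begin{gather}
-\gamma_u(u_i-u_{\min})\le a_i\le\gamma_u(u_{\max}-u_i),
\label{eq:spd}\\
\gamma_0\gamma_1r_{\min}^2+\sigma_i\Delta\le B_i(\hat X_i,\hat Y_i)
\le\gamma_0\gamma_1r_{\max}^2-\sigma_i\Delta,
\label{eq:ann}\\
P_{ij}\bigl(\norm{z_{ij}}^2-\ds^2\bigr)\ge0,\qquad j\in\mathcal A_i(t).
\label{eq:int}
\end{gather}
In \eqref{eq:int} the derivatives are written out by \eqref{eq:uni},
using the inputs that robot $j$ applies. The switch
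$\sigma_i(t)\in\{0,1\}$ equals $1$ for $t<T_i^*$, and
\begin{gather*}
\Delta=2\bigl(\bar a+(\gamma_0+\gamma_1)u_{\max}\bigr)\epsilon_x
+2u_{\max}\omega_{\max}\epsilon_y,\\
\epsilon_x=r_{\max}\epsilon_2/u_{\min},\qquad
\epsilon_y^2=\epsilon_x(2r_{\max}+\epsilon_x).
\end{gather*}
This is the QP of~\cite{singh}. Its obstacle and geofence constraints
are the two sides of \eqref{eq:ann}.

\begin{assumption}[Initialization and Activation]\label{as:init}
The bounds \eqref{eq:safe} hold at $t=0$, and for all $i\ne j$:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\gamma_0b(0)\ge2u_{\max}r_i(0)$ for $b=r_i^2-r_{\min}^2$ and for
$b=r_{\max}^2-r_i^2$;
\item $\gamma_{0,ij}(R^2-\ds^2)\ge4u_{\max}R$ for $R=R_s$, and also for
$R=\norm{z_{ij}(0)}$ if this is at most $R_s$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Feasibility]\label{as:feas}
For every robot and every $t\ge0$, the QP is feasible and its solution
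is applied.
\end{assumption}

As in~\cite{singh}, the statements below thus concern closed-loop
trajectories on $[0,\infty)$. Uniqueness of trajectories is not needed.

\subsection{Safety Through the Estimation Transient}

\begin{theorem}[Safety]\label{th:safe}
Under Assumptions~\ref{as:est} and~\ref{as:init}, inputs in the box that
satisfy \eqref{eq:spd}--\eqref{eq:int} maintain \eqref{eq:safe} for all
$t\ge0$. The quantities $S_i,\omega_i^\nom,e_i,\xi_i,\nu_i$ are then
bounded by computable constants.
\end{theorem}
\begin{proof}
\emph{Speed.} By \eqref{eq:spd}, Lemma~\ref{lem:if}(a) applies to
$u-u_{\min}$ and to $u_{\max}-u$.

\emph{Annulus.} Let $b$ be either function in
Assumption~\ref{as:init}(a). Then $b(0)>0$ and
$\gamma_0b(0)\ge|\dot b(0)|$. Suppose that one of the two functions
vanishes, and let $T$ be the first time this happens. On $[0,T]$ we have
$r_{\min}\le r\le r_{\max}$, so
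$|\hat X-X|=r|\zeta_2-\dot r|/u\le\epsilon_x$. Since $\hat YY\ge0$,
\[
|\hat Y-Y|^2\le|\hat Y^2-Y^2|\le|\hat X^2-X^2|\le\epsilon_y^2 .
\]
Both errors vanish when $\sigma=0$. As $B$ is affine in $(X,Y)$, it
follows that $|B(\hat X,\hat Y)-B(X,Y)|\le\sigma\Delta$. Hence
\eqref{eq:ann} gives $Pb\ge0$ on $[0,T]$ for both functions.
Lemma~\ref{lem:if}(b) makes both positive at $T$, a contradiction.

\emph{Separation.} Let $b=\norm{z_{ij}}^2-\ds^2$. Only times $t$ with
$\norm{z_{ij}(t)}\le R_s$ need attention. Take the longest interval
$[t_0,t]$ on which $\norm{z_{ij}}\le R_s$. Then \eqref{eq:int} holds on
it, and either $t_0=0$ or $\norm{z_{ij}(t_0)}=R_s$. In both cases
Assumption~\ref{as:init}(b) gives $b(t_0)>0$ and
\[
\gamma_{0,ij}b(t_0)\ge4u_{\max}\norm{z_{ij}(t_0)}\ge|\dot b(t_0)| .
\]
So $b(t)>0$ by Lemma~\ref{lem:if}(b).

Finally, the listed quantities are explicit polynomials in $r_i$,
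$1/r_i$, $u_i$, $h_i$, $z_{ij}$, $\hat X_i$ and $\hat Y_i$. These are
bounded by \eqref{eq:safe} together with $\norm{z_{ij}}\le2r_{\max}$,
$|\hat X_i|\le r_{\max}+\epsilon_x$ and $|\hat Y_i|\le r_{\max}$.
\end{proof}

\subsection{Radial Convergence for $t\ge T^*$}

Put $W=\frac12\sum_i(e_i^2+\xi_i^2+\nu_i^2)$.

\begin{theorem}[Radial Decay]\label{th:rad}
Let Assumptions~\ref{as:est}--\ref{as:feas} hold. On any interval in
$[T^*,\infty)$ on which no constraint of the QP is active, the inputs
are nominal and $\dot W\le-2\lambda W$.
\end{theorem}
\begin{proof}
An interior minimizer of the squared distance to the nominal pair is
that pair. The estimates are exact, so the formal derivative in
\eqref{eq:anom} is the true one. With \eqref{eq:body} and
\eqref{eq:err}, this gives
\[
\dot e=u(\xi/r-\kappa_1e),\quad
\dot\xi=mu+Y\omega=\nu-\kappa_2\xi,\quad \dot\nu=-\kappa_3\nu .
\]
Adding $\frac u{2\kappa_1}(\xi/r-\kappa_1e)^2+\frac12(\xi-\nu)^2\ge0$ to
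$e\dot e+\xi\dot\xi+\nu\dot\nu$ yields
\[
-\frac{\kappa_1u}2e^2
-\Bigl(\kappa_2-\frac12-\frac u{2\kappa_1r^2}\Bigr)\xi^2
-\Bigl(\kappa_3-\frac12\Bigr)\nu^2 .
\]
By \eqref{eq:safe}, this is at most $-\lambda(e^2+\xi^2+\nu^2)$.
\end{proof}

\subsection{Formation Convergence by Telescoping}

Attach to the edge $\{i,i+1\}$ the number
$\tau_i=g_i(\theta_{i+1}-\theta_i)$, where
\[
g_i(\beta)=2\kappa_wd_i^2d_{i+1}^2
\bigl(\cos\tfrac{2\pi}N-\cos\beta\bigr)\sin\beta
\]
is odd and $2\pi$-periodic. Since
$(Jp_i)^\top z_{ij}=-r_ir_j\sin(\theta_j-\theta_i)$, the law of cosines
gives
\begin{equation}
-\kappa_w(Jp_i)^\top S_i=\tau_i-\tau_{i-1}
\quad\text{when all }r_j=d_j .
\label{eq:tel}
\end{equation}
Let $\mathcal M$ be the manifold on which $r_i=d_i$ and
$\alpha_i=\pi/2$ modulo $2\pi$ for all $i$. A nominal motion in
$\mathcal M$ has $Jp_i=d_ih_i$ and $\dot\theta_i=\omega_i^\nom$. By
\eqref{eq:wnom} and \eqref{eq:tel}, it obeys
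\begin{equation}
d_i\dot\theta_i=d_i\omega_0+\tau_i-\tau_{i-1}.
\label{eq:red}
\end{equation}

\begin{lemma}[Convergence on $\mathcal M$]\label{lem:loc}
Let $\theta^\star$ be balanced. For every solution of \eqref{eq:red}
that starts close enough to $\theta^\star$,
$\theta(t)-\omega_0t\mathbf 1$ converges exponentially to a rotation of
$\theta^\star$.
\end{lemma}
\begin{proof}
Put $q_i=\theta_i-\theta_i^\star-c$, with $c(t)$ chosen so that
$\sum_id_iq_i=0$. Summing \eqref{eq:red} shows that $\dot c=\omega_0$.
Let $V=\sum_id_iq_i^2$ and $\delta_i=q_{i+1}-q_i$. The $q_i$ have
weighted mean zero, so $|q_i|\le\sum_j|\delta_j|$ and
$V\le N(\sum_id_i)\sum_j\delta_j^2$.

At $\beta=\theta_{i+1}^\star-\theta_i^\star$, the function $g_i$
vanishes and has slope $2\kappa_wd_i^2d_{i+1}^2\sin^2(2\pi/N)$, which is
positive because $N\ge3$. Hence there are $c_0,V_0>0$ such that
$\delta_i\tau_i\ge c_0\delta_i^2$ for all $i$ whenever $V\le V_0$. In
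that region, summation by parts gives
\begin{equation}
\dot V=2\sum_iq_i(\tau_i-\tau_{i-1})=-2\sum_i\delta_i\tau_i\le-2\mu V,
\label{eq:V}
\end{equation}
with $\mu=c_0/(N\sum_id_i)$. So $\{V<V_0\}$ is invariant, and
Lemma~\ref{lem:if}(a) finishes the proof.
\end{proof}

It remains to show that the robots approach $\mathcal M$. Decay of $W$
alone would also allow $\alpha_i\to-\pi/2$. From here on, the constants
in $O(\cdot)$ depend only on the design parameters.

\begin{lemma}[Direction of Rotation]\label{lem:dir}
Under Assumptions~\ref{as:est}--\ref{as:feas}, for $t\ge T^*$ we have
$\cos\alpha_i=O(\sqrt W)$ and
\begin{equation}
u_i=\omega_0d_i\sin\alpha_i+\tau_i-\tau_{i-1}+O(\sqrt W).
\label{eq:key}
\end{equation}
If $W\to0$, then $\sin\alpha_i\to1$ for every $i$.
\end{lemma}
\begin{proof}
By \eqref{eq:err} and Theorem~\ref{th:safe}, each of $e$, $X$,
$\cos\alpha$ and $u+Y\omega^\nom$ is $O(\sqrt W)$. Since
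$-Yh=Jp-XJh$,
\[
-Y\omega^\nom=\omega_0r\sin\alpha-\kappa_w(Jp)^\top S+O(\sqrt W).
\]
The first two terms on the right are polynomials in the radii with
bounded coefficients. Replacing each $r_j$ by $d_j$ therefore costs
$O(\sqrt W)$, and \eqref{eq:tel} gives \eqref{eq:key}.

If $W\to0$, then by continuity each $\sin\alpha_i$ tends to $1$ or to
$-1$. Call the robot clockwise in the second case. Suppose that
$k+1,\dots,l$ is a maximal nonempty run of clockwise robots. Summing
\eqref{eq:key} over the run gives
\[
\tau_l-\tau_k=\sum_{i=k+1}^l(u_i+\omega_0d_i)+o(1)>0
\]
for all large $t$. The run is not the whole ring, since then
$\tau_l=\tau_k$. So robots $k$ and $l+1$ are not clockwise. By
\eqref{eq:body} and \eqref{eq:safe},
$\theta_{k+1}-\theta_k\to-\infty$ and
$\theta_{l+1}-\theta_l\to+\infty$. Thus $\tau_k$ and $\tau_l$ take, at
arbitrarily late times, every value in the ranges $[-M_k,M_k]$ and
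$[-M_l,M_l]$ of the odd periodic functions $g_k$ and $g_l$. A late time
with $\tau_k=M_k$ gives $M_l>M_k$. A late time with $\tau_l=-M_l$ gives
$M_k>M_l$. This is a contradiction.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Safety and Convergence; {\cite[Thm.~4]{singh}}]
\label{th:main}
Let Assumptions~\ref{as:est}--\ref{as:feas} hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The speed, annulus and separation bounds \eqref{eq:safe} hold for
all $t\ge0$, and the errors $e_i,\xi_i,\nu_i$ are bounded by computable
constants.
\item On every interval in $[T^*,\infty)$ on which no constraint of the
QP is active, the inputs are nominal and $\dot W\le-2\lambda W$.
\item If no constraint is active from some time $T_f\ge T^*$ on, then
\[
W(t)\le\mathrm e^{-2\lambda(t-T_f)}W(T_f),\qquad t\ge T_f .
\]
In particular $r_i\to d_i$ exponentially, and the team approaches
$\mathcal M$. On $\mathcal M$, the bearings converge exponentially to
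$\mathcal E_\Phi$ from a neighbourhood of every balanced configuration.
\end{enumerate}
\end{theorem}
\begin{proof}
Items (i) and (ii) are Theorems~\ref{th:safe} and~\ref{th:rad}. In
(iii), Lemma~\ref{lem:if}(a) gives the bound on $W$,
Lemma~\ref{lem:dir} gives the approach to $\mathcal M$, and
Lemma~\ref{lem:loc} gives the last assertion.
\end{proof}

\begin{remark}
Item (iii) is glossed in~\cite{singh} by saying that radial deviations
are confined to $[0,T_f)$. This can only refer to departures from the
decay estimate. The errors themselves do not in general vanish in finite
time, because $\dot\nu_i=-\kappa_3\nu_i$.
\end{remark}

\section{Convergence Along the Actual Trajectory}
\label{sec:full}

Identity \eqref{eq:key} also holds off $\mathcal M$, so little more is
needed to go beyond Theorem~\ref{th:main}.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{th:main}(iii):
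\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\operatorname{dist}(\theta(t),\mathcal E_\Phi)\to0$, whatever the
state at $T_f$.
\item Let $\theta^\star$ be balanced, and define $V$ as in the proof of
Lemma~\ref{lem:loc}. There is $\varepsilon>0$, depending only on
$\theta^\star$ and the design parameters, such that if $V+W<\varepsilon$
at some $t_0\ge T_f$, then $\norm{z_{ij}}\to\ell_{ij}$ exponentially on
every edge.
\end{enumerate}
\end{corollary}
\begin{proof}
When $\sin\alpha_i>0$, we have
$1-\sin\alpha_i\le|\cos\alpha_i|=O(\sqrt W)$. Then \eqref{eq:body} and
\eqref{eq:key} give
\begin{equation}
d_i\dot\theta_i=d_i\omega_0+\tau_i-\tau_{i-1}+O(\sqrt W).
\label{eq:pert}
\end{equation}
By Lemma~\ref{lem:dir}, this holds for all large $t$.

(a) Direct differentiation gives
$\partial_i\Phi=-\frac2{\kappa_w}(\tau_i-\tau_{i-1})$, and these partial
derivatives sum to zero. Hence
\[
\dot\Phi=-\frac{\kappa_w}2\sum_i\frac{(\partial_i\Phi)^2}{d_i}
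+O(\sqrt W).
\]
Since $\Phi\ge0$ and $\sqrt W$ is integrable,
$\norm{\nabla\Phi(\theta(t))}^2$ is integrable. It is also Lipschitz in
$t$, so it tends to zero (Barbalat's lemma~\cite{khalil}). Compactness
of the torus gives (a).

(b) For small $\varepsilon$ we have $|\cos\alpha_i|<1$ on
$[t_0,\infty)$. So $\sin\alpha_i$ has the sign of its limit there, and
\eqref{eq:pert} holds from $t_0$ on. While $V\le V_0$, the computation
\eqref{eq:V} now gives, for a constant $C>0$,
\[
\dot V\le-2\mu V+C\sqrt{VW}\le-\mu V+\lambda KW,\qquad
K=\frac{C^2}{4\mu\lambda}.
\]
Thus $U=V+KW$ satisfies $\dot U\le-\min(\mu,\lambda)U$ in that region.
Take $\varepsilon$ so small that $U(t_0)<V_0$. Then $U$ stays below
$V_0$ and decays exponentially, and so do the errors in the radii and in
the angular gaps.
\end{proof}

Part (a) does not say that the limit is balanced. Every point of
$\mathcal E_\Phi$, balanced or not, generates a rigidly rotating
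solution of \eqref{eq:red}.

\section{Conclusion}

The safety and convergence theorem of~\cite{singh} follows, under its
own hypotheses, from the differentiator theorem, an integrating factor,
and the edge identity \eqref{eq:tel}. That identity also fixes the
direction of rotation and carries the formation analysis from the limit
manifold to the actual trajectory. Feasibility of the QP, its eventual
inactivity, and correctness of the reconstructed sign remain
assumptions. Deriving them from the design parameters is the natural
next step.

\end{document}
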